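# A SHORT PROOF OF METASTABILITY FOR HALPERN-TYPE ITERATIONS OF UNIFORMLY BREGMAN STRONGLY NONEXPANSIVE MAPS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pischke and Kohlenbach computed a rate of metastability for the Halpern-type iteration of a sequence of uniformly Bregman strongly nonexpansive maps with common moduli and a common fixed point. Their theorem assumes a uniform NST condition, vanishing and nonsummable weights, and quantitative regularity of the underlying convex function. We give a short, self-contained proof of this theorem and of the associated strong convergence theorem. The proof consists of one pigeonhole argument and one linear recurrence, and uses neither Maingé's lemma nor the variational inequality for Bregman projections. It yields the original rate as well as a simpler one that depends on fewer moduli.

**Keywords:** Halpern iteration, Bregman distances, strongly nonexpansive mappings, metastability, proof mining

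**MSC2010 Classification:** 47J25, 47H09, 03F10.

## 1. Introduction

Halpern's method [7] obtains strong convergence by mixing a fixed anchor $u$ into every step of a fixed point iteration. When distances are measured by the Bregman distance $D_f$ of a convex function $f$, the mixing takes place in the dual space:

$$x_{n+1}:=\nabla f^*\big(\alpha_n\nabla fu+(1-\alpha_n)\nabla fT_nx_n\big).$$

Suantai, Cho and Cholamjiak [17] studied this scheme for Bregman strongly nonexpansive maps, with $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Under uniform versions of their assumptions, recalled in Sections 2 and 4, Pischke and Kohlenbach [13, Theorem 6.9] computed a rate of metastability in the sense of Tao [18]. From it they deduced a strong convergence theorem [13, Theorem 6.10] and results on several concrete algorithms.

Their proof has two substantial parts. The first constructs an approximate projection $p$ of $u$ and, using approximate convexity of the fixed point set and uniform differentiability of $f$, shows that $p$ almost satisfies a variational inequality. The second splits into three cases according to the monotonicity behavior of $D_f(p,x_n)$, and applies quantitative forms of lemmas of Maingé [12] and Xu [19]. Maingé's construction also underlies the closest related quantitative results, those of Kohlenbach [10] and Sipoş [16], which build on Aoyama and Toyoda [1].

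In this paper we show that both parts can be replaced by a few lines. We retain the term $-\alpha_nD_f(x_{n+1},u)$ in the basic estimate for one step. It then suffices that $p$ almost minimizes $D_f(\cdot,u)$, so no variational inequality is needed. We then observe that one linear recurrence holds at *every* step of the relevant interval. Either $T_n$ reduces the distance to $p$ by enough to pay for the anchor term, or $x_n$ is an approximate fixed point and the minimality of $p$ controls that term. There is therefore no need to locate intervals on which $D_f(p,x_n)$ is almost constant, which removes one of the two nested iterations in the rate of [13].

Several ingredients are known. Our choice of $p$ is the approximate projection argument of Kohlenbach [9] (see also [6] and [13, Lemma 6.5(1)]), restricted to the orbit, the anchor and one fixed point. The recurrence is solved as in Kohlenbach and Leuştean [11] (see also [5, Lemma 2.6]). Differences of squared distances to the anchor are used for nonexpansive maps on CAT(0) spaces in [11, 14]. The principle that only steps with little descent need attention lies behind Maingé's lemma and the sequence lemmas of [8, 15] and, recently, [2, Lemma 3.1]. Those lemmas are qualitative statements about subsequences. Our contribution is to apply the principle at each single step, to a point that is only an approximate minimizer.

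The main proof is in Section 3. Section 4 and the appendix check that it covers the hypotheses and the constants of [13]. No result of [13] is used in any proof.

## 2. Preliminaries

### 2.1. Bregman distances and the iteration

Let $X$ be a real normed space and let $f:X\to\mathbb R$ be convex and Gâteaux differentiable, with gradient $\nabla f:X\to X^*$. Put

$$D_f(x,y):=f(x)-f(y)-\langle x-y,\nabla fy\rangle\ge0 .$$

Fix maps $T,T_0,T_1,\ldots:X\to X$, a point $p_0$ in the fixed point set $F(T)$, an anchor $u\in X$ and weights $(\alpha_n)\subseteq[0,1]$. Throughout, $(x_n)$ is a sequence with

$$\nabla fx_{n+1}=\alpha_n\nabla fu+(1-\alpha_n)\nabla fT_nx_n. \tag{$*$}$$

In the setting of [13], $X$ is a reflexive Banach space and $f$ is a Legendre function whose conjugate $f^*$ is finite everywhere. Then $\nabla f$ is a bijection with inverse $\nabla f^*$ (see [3]), so $(*)$ is the iteration of the introduction. We write

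$$h(x):=D_f(x,u),\qquad Z:=\{u,p_0\}\cup\{x_n,\,T_nx_n\mid n\in\mathbb N\}.$$

The following estimate comes from the same calculation as the three point identity of [4].

**Lemma 2.1.** *For all $p\in X$ and $n\in\mathbb N$,*

$$D_f(p,x_{n+1})\le(1-\alpha_n)D_f(p,T_nx_n)+\alpha_n\big(h(p)-h(x_{n+1})\big). \tag{1}$$

*Proof.* For every $v\in X$,

$$D_f(p,v)-D_f(x_{n+1},v)=f(p)-f(x_{n+1})-\langle p-x_{n+1},\nabla fv\rangle .$$

Average the cases $v=u$ and $v=T_nx_n$ with weights $\alpha_n$ and $1-\alpha_n$. By $(*)$, the right side becomes $D_f(p,x_{n+1})$. On the left, discard the nonpositive term $-(1-\alpha_n)D_f(x_{n+1},T_nx_n)$. □

### 2.2. Moduli

Write $[m;n]:=[m,n]\cap\mathbb N$. A *rate of metastability* for $(x_n)$ is a function $\Phi$ such that

$$\forall\varepsilon>0\ \forall g:\mathbb N\to\mathbb N\ \exists n\le\Phi(\varepsilon,g)\ \forall i,j\in[n;n+g(n)]\ \big(\|x_i-x_j\|<\varepsilon\big).$$

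We use the following moduli from [13]. The functions $\sigma,S$ take values in $\mathbb N$ and the others in $(0,\infty)$. Each condition is required for all $\varepsilon,c>0$, all $n,m,K\in\mathbb N$ and all $x,y,p\in X$ of norm at most $c$.

**(a)** A *modulus of consistency* $\rho$:
$$D_f(x,y)<\rho(\varepsilon,c)\ \to\ \|x-y\|<\varepsilon .$$

**(b)** A common *strong BSNE-modulus* $\omega$, expressing that the $T_n$ are uniformly Bregman strongly nonexpansive:
$$\|p-T_np\|<\omega(\varepsilon,c)\ \wedge\ D_f(p,x)-D_f(p,T_nx)<\omega(\varepsilon,c)\ \to\ D_f(T_nx,x)<\varepsilon .$$

**(c)** A common *derived modulus* $\omega'$:
$$\|p-T_np\|<\omega'(\varepsilon,c)\ \to\ D_f(p,T_nx)<D_f(p,x)+\varepsilon .$$

**(d)** Moduli $\mu,\nu$ for the *uniform NST condition*:
$$\|p-Tp\|<\mu(\varepsilon,c,K)\ \wedge\ n\le K\ \to\ \|p-T_np\|<\varepsilon ,$$
$$\|p-T_np\|<\nu(\varepsilon,c)\ \to\ \|p-Tp\|<\varepsilon .$$

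**(e)** Rates $\sigma,S$ for the weights, where empty products equal $1$:
$$n\ge\sigma(\varepsilon)\ \to\ \alpha_n<\varepsilon,\qquad\qquad\prod_{k=m}^{S(\varepsilon,m)}(1-\alpha_k)\le\varepsilon .$$

## 3. A rate of metastability for the Halpern-type iteration

In this section we assume (a)–(e) and the following bound. Section 4 shows that it follows from the hypotheses of [13].

**(f)** $B>0$ satisfies $\|z\|,\|\nabla fz\|\le B$ and $D_f(z,z')\le2B$ for all $z,z'\in Z$.

We omit the radius argument $c$ of a modulus when it equals $B$, and write $\eta/4B$ for $\eta/(4B)$, and so on. Taking $p=T_nx_n$ in (1) gives

$$D_f(T_nx_n,x_{n+1})\le2B\alpha_n. \tag{2}$$

By convexity of $f$,

$$h(z)-h(z')\le\langle z-z',\nabla fz-\nabla fu\rangle\le2B\|z-z'\|\qquad(z,z'\in Z). \tag{3}$$

**Theorem 3.1.** *Assume (a)–(f). Given $\varepsilon>0$ and $g:\mathbb N\to\mathbb N$, put $\eta:=\rho(\varepsilon/2)/4$ and $\delta_0:=1$, and define recursively*

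$$
\begin{aligned}
w_r&:=\omega\big(\rho(\min\{\nu(\delta_r),\eta/4B\})\big),\\
N_r&:=\sigma\big(\min\{w_r,\rho(\eta/4B)\}/4B\big),\\
n_r&:=S(\eta/2B,N_r)+1,\qquad L_r:=n_r+g(n_r),\\
\delta_{r+1}&:=\mu\big(\min\{w_r,\omega'(\eta/(L_r+1))\},\,L_r\big).
\end{aligned}
$$

*Then there is an $r\le2B/\eta$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n_r;L_r]$. In particular,*

$$\Phi(\varepsilon,g):=\max\{n_r\mid r\le2B/\eta\}$$

*is a rate of metastability for $(x_n)$.*

*Proof.* The definitions of $N_r$ and of the positive numbers $\delta_r$ will be used only through the following two properties. The first follows from (e), (2) and (a), and the second from (d) and (c).

- **(P1)** If $k\ge N_r$, then $4B\alpha_k\le w_r$ and $\|x_{k+1}-T_kx_k\|\le\eta/4B$.
- **(P2)** If $p\in Z$, $\|p-Tp\|<\delta_{r+1}$ and $k\le L_r$, then $\|p-T_kp\|<w_r$ and $D_f(p,T_kx_k)\le D_f(p,x_k)+\eta/(L_r+1)$.

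*Step 1: choosing $r$ and $p$.* Let

$$m_r:=\inf\{h(z)\mid z\in Z,\ \|z-Tz\|<\delta_r\}.$$

The point $p_0$ is admissible for every $r$, so $0\le m_r\le2B$. Hence $m_{r+1}<m_r+\eta$ for some $r\le2B/\eta$. Fix this $r$ and choose $p\in Z$ with

$$\|p-Tp\|<\delta_{r+1}\quad\text{and}\quad h(p)<m_r+\eta .$$

Put $a_k:=D_f(p,x_k)$, $a_k':=D_f(p,T_kx_k)$ and $\gamma:=\eta/(L_r+1)$.

*Step 2: the recurrence.* We claim that

$$a_{k+1}\le(1-\alpha_k)a_k+2\eta\alpha_k+\gamma\qquad\text{for all }k\in[N_r;L_r]. \tag{4}$$

If $a_k-a_k'\ge w_r$, then (1), (P1) and the bounds $h(p),a_k\le2B$ give

$$a_{k+1}\le a_k'+2B\alpha_k\le a_k-2B\alpha_k\le(1-\alpha_k)a_k .$$

If $a_k-a_k'<w_r$, then (P2), (b) and (a) give

$$\|x_k-T_kx_k\|<\min\{\nu(\delta_r),\eta/4B\}.$$

Thus $\|x_k-Tx_k\|<\delta_r$ by (d), and $\|x_k-x_{k+1}\|\le\eta/2B$ by (P1). By the definition of $m_r$ and by (3),

$$h(p)<m_r+\eta\le h(x_k)+\eta\le h(x_{k+1})+2\eta .$$

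Since $a_k'\le a_k+\gamma$ by (P2), inequality (1) yields (4).

*Step 3: solving the recurrence.* For all $i\le L_r$,

$$a_i\le2B\prod_{k=N_r}^{i-1}(1-\alpha_k)+2\eta+i\gamma .$$

For $i\le N_r$ this holds because $a_i\le2B$, and (4) gives the induction step. If $i\in[n_r;L_r]$, the first term is at most $\eta$ by (e), and $i\gamma<\eta$. So $a_i<4\eta=\rho(\varepsilon/2)$, whence $\|p-x_i\|<\varepsilon/2$ by (a). The triangle inequality completes the proof. □

**Remark 3.2.** Theorem 3.1 requires neither completeness of $X$ nor any property of $f^*$. Apart from having a fixed point, $T$ is constrained only by (d). Unlike the rate of [13], $\Phi$ involves no positive lower bounds for the $\alpha_n$ and, once $\omega'$ is given, no moduli of continuity or differentiability.

## 4. The theorems of Pischke and Kohlenbach

Assume (c) and (d), and let $q\in F(T)$. Since $\varepsilon$ is arbitrary in these conditions, we get $T_nq=q$ and

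$$D_f(q,T_nx)\le D_f(q,x)\qquad(x\in X,\ n\in\mathbb N). \tag{5}$$

By (1), (5) and induction,

$$D_f(p_0,z)\le\max\{D_f(p_0,u),D_f(p_0,x_0)\}\qquad(z\in Z). \tag{6}$$

### 4.1. The quantitative theorem

In [13, Theorem 6.9], $X$ is a reflexive Banach space, $f$ and $f^*$ are finite and Fréchet differentiable everywhere, and $(\alpha_n)\subseteq(0,1]$. Conditions (a)–(e) are assumed, with $S$ nondecreasing in $m$ and with (b) and (c) also holding for $T$. In place of (f), the following data are given:

- functions $C,D,E$ such that $\|x\|\le c$ implies $\|\nabla fx\|\le C(c)$, $|f(x)|\le D(c)$ and $\|Tx\|,\|T_nx\|\le E(c)$;
- a function $o$ such that $\|x\|\le c$ and $D_f(x,y)\le a$ imply $\|y\|\le o(a,c)$;
- a positive integer $b\ge\|p_0\|,\|u\|,D_f(p_0,u),D_f(p_0,x_0)$;
- moduli $\omega^{\nabla f^*},\omega^f$ of uniform continuity of $\nabla f^*,f$ on bounded sets, a modulus $\Delta$ of uniform Fréchet differentiability of $h$ on bounded sets, and numbers $0<\widetilde\alpha_n\le\min_{i\le n}\alpha_i$.

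With $b':=o(b,b)$, the constant used there can be written as

$$\widehat b:=\max\big\{s,\ C(s),\ D(b)+D(s)+(b+s)C(s)\ \big|\ s\in\{b,b',E(b')\}\big\}.$$

**Theorem 4.1** (cf. [13, Theorem 6.9]). *Under these hypotheses, both of the following are rates of metastability for $(x_n)$:*

1. *the function $\Phi$ of Theorem 3.1, with $B:=\widehat b$;*
2. *the function $\widehat\Phi$ of [13, Theorem 6.9], recalled in the appendix.*

*Proof.* By (6), every $z\in Z$ satisfies $\|z\|\le b'\le\widehat b$, and hence $\|\nabla fz\|\le C(b')\le\widehat b$. For $z,z'\in Z$ we get

$$D_f(z,z')\le2D(b')+2b'C(b')\le2\widehat b .$$

So (f) holds, which proves the first item. For the second, it suffices to check (P1) and (P2) for the constants of [13] and to compare the resulting $n_r$ with $\widehat\Phi$. This is done in the appendix. □

### 4.2. Strong convergence

Let $\overline F(T)$ be the set of norm limits of sequences $(z_n)$ with $\|z_n-Tz_n\|\to0$. The function $f$ is *supercoercive* if $f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *totally convex on bounded sets* if

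$$v(\varepsilon,c):=\inf\{D_f(x,y)\mid\|y\|\le c,\ \|x-y\|=\varepsilon\}>0\qquad(\varepsilon,c>0).$$

**Theorem 4.2** (cf. [13, Theorem 6.10]). *Let $X$ be a reflexive Banach space. Suppose that $f:X\to\mathbb R$ is supercoercive and Legendre, and that on bounded sets it is bounded, uniformly Fréchet differentiable and totally convex. Suppose that moduli as in (b) and (d) exist, that the $T_n$ are bounded on bounded sets uniformly in $n$, and that $F(T)\ne\emptyset$. If $\alpha_n\to0$ and $\sum\alpha_n=\infty$, then $(x_n)$ converges in norm.*

*If also $\overline F(T)\subseteq F(T)$, the limit is the Bregman projection $P^f_{F(T)}(u)$, that is, the unique minimizer of $h$ on $F(T)$.*

*Proof.* We first supply the remaining moduli. Rates as in (e) exist since $1-t\le e^{-t}$. The convex function $D_f(\cdot,y)$ is nondecreasing along rays from $y$, so $\rho:=\min\{1,v\}$ satisfies (a).

For (c), let $\|x\|,\|p\|\le c$ and $y:=T_nx$. Apply the three point identity

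$$D_f(q,y)+D_f(y,x)-D_f(q,x)=\langle q-y,\nabla fx-\nabla fy\rangle$$

with $q=p$ and with $q=y+s(p-y)$, where $s>0$. This gives

$$D_f(p,y)-D_f(p,x)\le\langle p-y,\nabla fx-\nabla fy\rangle\le\frac{D_f(y+s(p-y),y)+D_f(y,x)}{s}.$$

As $\|y\|$ is bounded in terms of $c$, uniform differentiability provides $s=s(\varepsilon,c)$ with $D_f(y+s(p-y),y)\le s\varepsilon/2$. Put $\omega'(\varepsilon,c):=\omega(s\varepsilon/2,c)$. If $\|p-T_np\|<\omega'(\varepsilon,c)$, then either $D_f(p,y)\le D_f(p,x)$, or (b) gives $D_f(y,x)<s\varepsilon/2$. In both cases (c) holds (compare [13, Lemma 4.7]).

For (f), let $z\in Z$ and $\|e\|\le1$. From $D_f(p_0+e,z)\ge0$ we get

$$\langle e,\nabla fz\rangle\le D_f(p_0,z)+f(p_0+e)-f(p_0).$$

By (6), $\|\nabla fz\|\le G$ for some constant $G$. Convexity gives $f(z)\le f(0)+G\|z\|$, so $Z$ is bounded by supercoercivity. Then $D_f$ is bounded on $Z\times Z$, and (f) holds for some $B$.

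Theorem 3.1 now applies. If $(x_n)$ were not Cauchy, there would be $\varepsilon>0$ and $g$ with $\|x_n-x_{n+g(n)}\|\ge\varepsilon$ for all $n$, contradicting that theorem. Hence $x_n\to\bar x$ for some $\bar x\in X$.

Assume finally that $\overline F(T)\subseteq F(T)$. By (2) and (a), $\|x_{n+1}-T_nx_n\|\to0$. Thus $\|x_n-T_nx_n\|\to0$, so $\|x_n-Tx_n\|\to0$ by (d), and $\bar x\in F(T)$. Let $q\in F(T)\setminus\{\bar x\}$ and $d_n:=D_f(q,x_n)$. By (a), $\liminf d_n>0$. By (1) and (5),

$$d_{n+1}\le d_n-\alpha_n\big(d_n+h(x_{n+1})-h(q)\big).$$

If $h(q)\le h(\bar x)$, continuity of $h$ shows that the bracket eventually exceeds a positive constant. Then $\sum\alpha_n=\infty$ forces $d_n\to-\infty$, which is impossible. Hence $h(\bar x)<h(q)$. □

## Appendix

We recall the rate $\widehat\Phi$ of [13, Theorem 6.9]. Its auxiliary functions depend on an accuracy parameter, which we take to be $\varepsilon/2$ throughout, as in the proof given there. Let $B:=\widehat b$, $\eta:=\rho(\varepsilon/2)/4$ and $g^M(n):=\max_{i\le n}g(i)$. Put

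$$g'(n):=g^M\big(n+S(\eta/2B,n)+1\big)+S(\eta/2B,n)+2,\qquad\widetilde{g'}(n):=n+g'(n).$$

For $\varphi>0$, let $\widetilde\varphi:=\omega(\rho(\min\{\varphi,\eta/4B\}))$. With parenthesized superscripts denoting iteration, define

$$
\begin{aligned}
N(\varphi)&:=\max\Big\{1,\ \sigma\Big(\tfrac{\omega^{\nabla f^*}(\eta/4B)}{2B}\Big),\ \sigma\Big(\min\Big\{\tfrac{\widetilde\varphi}{8B},\tfrac{\widetilde\varphi}{16B^2},\tfrac{\omega^{\nabla f^*}(\min\{\widetilde\varphi/4B,\,\omega^f(\widetilde\varphi/4)\})}{2B}\Big\}\Big)\Big\},\\
K_\varphi&:=\widetilde{g'}^{\,(\lceil4(B+1)/\widetilde\varphi\rceil+\lceil8(B+1)/\widetilde\varphi\rceil)}(N(\varphi)),\\
\Phi_\varphi&:=K_\varphi+S(\eta/2B,K_\varphi)+1,\qquad M_\varphi:=\Phi_\varphi+(g')^M(\Phi_\varphi),\\
\psi(\varphi)&:=\min\Big\{\widetilde\varphi,\ \omega'(\widetilde\varphi/8),\ \omega'\Big(\tfrac{\eta}{\Phi_\varphi+g^M(\Phi_\varphi)+1}\Big),\ \omega'\big(2\eta\,\widetilde\alpha_{M_\varphi}\big)\Big\}.
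\end{aligned}
$$

Starting from $t_0:=1$, set

$$\delta_r:=\omega'\big(\rho(t_r,\max\{B,E(B)\})\big),\qquad\varphi_r:=\nu(\delta_r),\qquad t_{r+1}:=\min\{\mu(\psi(\varphi_r),M_{\varphi_r}),\delta_r\}.$$

In the notation of [13], $t_r=\psi'^{(r)}(1)$. Finally,

$$\widehat\Phi(\varepsilon,g):=\max\{\Phi_{\varphi_r}\mid r\le\lceil(B+1)/\varepsilon'\rceil\},\qquad\varepsilon':=\frac\eta4\min\Big\{\frac{\Delta(\eta/8B)}{4B},\frac12\Big\}.$$

*Proof of Theorem 4.1(2).* Take these $\delta_r$ and $N_r:=N(\varphi_r)$, and define $w_r,n_r,L_r$ from them as in Theorem 3.1. Then $w_r=\widetilde{\varphi_r}$. Since $K_{\varphi_r}\ge N_r$ and $S$ is nondecreasing in its second argument,

$$n_r\le\Phi_{\varphi_r},\qquad L_r\le\Phi_{\varphi_r}+g^M(\Phi_{\varphi_r})\le M_{\varphi_r}. \tag{7}$$

For $k\ge N_r$ we have $\alpha_k<w_r/8B$ and

$$\|\nabla fx_{k+1}-\nabla fT_kx_k\|\le2B\alpha_k<\omega^{\nabla f^*}(\eta/4B).$$

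Applying $\nabla f^*$ gives (P1).

Next let $p\in Z$ with $\|p-Tp\|<\delta_{r+1}$. Condition (c) for $T$, with $x=p$, gives $D_f(p,Tp)<\rho(t_{r+1},\max\{B,E(B)\})$, so $\|p-Tp\|<t_{r+1}$. By (d) and (7), $\|p-T_kp\|<\psi(\varphi_r)$ for all $k\le L_r$. The first and third entries in the definition of $\psi$, together with (c) and (7), give (P2).

Steps 1–3 of the proof of Theorem 3.1 therefore provide an $r\le2B/\eta$ such that $\|x_i-x_j\|<\varepsilon$ for all $i,j\in[n_r;n_r+g(n_r)]$. As $\varepsilon'\le\eta/8$, we have $r\le\lceil(B+1)/\varepsilon'\rceil$. Hence $n_r\le\widehat\Phi(\varepsilon,g)$ by (7). □

**Remark A.1.** We do not claim that $\Phi\le\widehat\Phi$ for arbitrary moduli, but the two rates grow differently for polynomial ones. Fix $B$ and let $g(n)=n$. Suppose that $\sigma$, $S$ and the reciprocals of $\rho,\omega,\omega',\mu,\nu$ are bounded by polynomials in $1/\varepsilon$ and their integer arguments. For the sequence $(\delta_r)$ of Theorem 3.1, the numbers $Y_r:=\max\{2,1/\eta,1/\delta_r\}$ then satisfy $n_r,Y_{r+1}\le Y_r^d$ for a constant $d\ge1$. This gives the doubly exponential bound

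$$\Phi(\varepsilon,g)\le\max\{2,1/\eta\}^{\,d^{\,1+2B/\eta}}.$$

On the other hand, let $\varepsilon\le1$ and suppose that $\rho,\omega,\omega',\mu,\nu$ are normalized not to exceed their first argument. In the definition of $\widehat\Phi$ we then have $\widetilde{\varphi_r}\le t_r$ and $\widetilde{g'}(n)\ge2n$, so

$$1/t_{r+1}\ge\Phi_{\varphi_r}\ge2^{1/t_r}.$$

Thus $\widehat\Phi(\varepsilon,g)$ is at least a tower of twos of height $\lceil8B/\eta\rceil$.
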